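\documentclass[letterpaper, 10 pt, journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lettrine}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Ord}{\mathcal{O}}

\title{Evenly Spaced Formation Control of Anonymous Unicycle Agents Over Connected Graphs of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers identical unicycle agents that must spread evenly along a closed orbit without leaving a prescribed region. The agents have no labels, memory or messages, and know neither their number nor the interaction graph. Each is a point with unsaturated acceleration and turn rate, and measures its own position and velocity and those of its neighbors in a common frame. We construct one continuously differentiable static feedback law that works for every number of agents and every connected undirected graph. It also works for every weight-balanced, uniformly jointly connected graph that switches independently of the state. Even spacing is attained from almost every initial state with positions in an annular neighborhood of the orbit. If the region is simply connected, this neighborhood can be the whole region minus one point. The proof has two parts. First, vanishing velocity errors can make a sparse network follow an all-to-all gradient flow with any real-analytic odd phase coupling. Second, when that coupling is the phase shift of a M\"obius transformation, the evenly spaced arrangements are the only local minimizers of its potential, whatever the number of agents. The spacing error is $O(t^{-1/8})$, with a constant that depends on the network and the initial state. We also show that a loss of speed is unavoidable: already for two agents, every size-independent $C^1$ static solution fails to be asymptotically stable and converges exponentially only from a null set.
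\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}
\lettrine{V}{ehicles} that patrol a closed route serve it best when they are evenly spaced in time, since this minimizes the longest wait between visits. This arrangement is called the \emph{splay} formation. In practice the vehicles must also respect a geofence, each of them senses only a few others, and the size of the team may not be known when the controller is designed.

Singh and Jain \cite{singh2025} recently treated a circular orbit inside a non-concentric circular fence. They make the circles concentric by a M\"obius transformation, and coordinate the transformed headings through a Laplacian phase potential. Their spreading objective is \emph{balancing}, which asks only that the phasors sum to zero. Their balancing result is stated for circulant graphs, and they report that it generally fails on other graphs. They also point out that the balance obtained in the transformed plane need not hold in the physical plane.

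The dependence on the graph is built into the potential. On a star, its maximizers place all the leaves at one point. On an even ring, they consist of two clusters. The underlying difficulty is that even spacing is a global property. Two agents that never sense each other must end up apart, and the correct gap $2\pi/N$ depends on a number $N$ that no agent knows. This paper shows that a single memoryless law can nevertheless achieve it.

\subsection{Related Work}
For all-to-all interaction, Sepulchre, Paley and Leonard \cite{spl2007} stabilized the splay formation locally, using a potential built from the first $\lfloor N/2\rfloor$ phase moments. Work on limited interaction has followed three routes.

The first route restricts the graph. Circulant graphs are used in \cite{spl2008}, and in the geofenced designs \cite{hegde2021,singh2025}. Cyclic pursuit is analyzed in \cite{marshall2004,yao2026}. In \cite{wang2013}, anonymous agents sense their immediate predecessor and successor on the circle. The logarithmic repulsion of \cite{montenbruck2017} can be written down for any graph, but the same paper shows that on the circle it has no equilibrium when the graph is acyclic.

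The second route assigns desired offsets to particular agents or edges \cite{elhawwary2013}. See \cite{zhao2026} for a recent almost-global result for prescribed static shapes on connected graphs. For the splay formation, such an assignment amounts to counting and ordering the agents beforehand.

The third route lets the agents exchange estimator variables, which gives balancing over general and switching graphs \cite{scardovi2007,spl2008,sarlette2009}. Estimating the splay potential of \cite{spl2007} in this way takes a number of variables that grows with $N$.

To the best of our knowledge, no earlier law attains the splay formation almost globally on all connected graphs with identical memoryless agents. The law given here does so without a bound on $N$.

Our study of the potential is related to work on repelling particles. Equilibria of forces that decrease with distance are studied in \cite{georgakopoulos2016}. A smooth odd coupling vanishes at coincidence and is not of this type. Global minimizers for smooth kernels are studied in \cite{cohn2007,nechayeva2014}. Almost-global convergence requires more, namely the exclusion of all other local minimizers.

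\subsection{Methodology}
We represent the velocity error of agent $k$ by a complex number $w_k$ and make it rotate at the orbital frequency, so that it produces only a small epicycle. Neighbors align their errors. The common direction of the errors then acts as a beacon that sweeps slowly past the agents. Each agent perturbs the sweep rate according to its angle from the beacon, and also shifts back and forth according to that angle. The product of these two effects survives averaging and is an all-to-all gradient flow. All gains other than the alignment gain are powers of $|w_k|$. Since $w_k\to0$, they eventually become small relative to the connectivity of any given graph, so no tuning is needed.

Several ingredients have precedents. Strongly coupled heterogeneous systems follow their mean vector field \cite{panteley2017}. A shared load produces all-to-all phase coupling after averaging \cite{swift1992}. Robots can signal through their motion \cite{raghunathan2009}. The use of a change of coordinates to handle the fence, and the M\"obius phase shift itself, are taken from \cite{singh2025}. We use that phase shift in a different role, as the coupling function. Our analysis of its potential is suggested by Arestov's method for integral inequalities between polynomials \cite{arestov1982}.

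\subsection{Main Contributions}
The results concern point agents with unsaturated inputs and a common frame. The positive results hold for graphs satisfying Assumption~\ref{ass_graph}, which includes all fixed connected undirected graphs.
\begin{enumerate}[leftmargin=*]
\item For every $N$, the all-to-all potential of the M\"obius phase shift has no critical point with positive semidefinite Hessian other than the splay arrangements (Theorem~\ref{thm_landscape}).
\item For any real-analytic odd coupling, there is a law, independent of $N$ and of the graph, under which almost every solution converges to a critical point of the \emph{all-to-all} potential with positive semidefinite Hessian (Theorem~\ref{thm_emulation}).
\item Together these give geofenced convergence to the splay formation on any smooth simple closed orbit, from almost every initial state in a chart around the orbit (Theorem~\ref{thm_main}). In the geometry of \cite{singh2025}, the chart covers the fence up to one point, the circulant hypothesis is removed, and balance can be obtained in either plane. Another choice of coupling gives synchronization.
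\item Every size-independent $C^1$ static solution lacks asymptotic stability for two agents, and is exponentially convergent for them only on a null set (Theorem~\ref{thm_limits}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notations and Graph Theory}
We write $\mathbb{S}^1=\mathbb{R}/2\pi\mathbb{Z}$ and lift angles to $\mathbb{R}$ when convenient. For complex vectors, $\langle \pmb{p},\pmb{q}\rangle=\Re\sum_k\bar p_kq_k$, and $|\cdot|$ is the associated norm. The vector of ones is $\pmb{1}$, and $\mathbb{H}=\{\pmb{e}\in\mathbb{C}^N\mid\sum_ke_k=0\}$. The letter $C$ denotes positive constants that may depend on $N$, the graph and the design parameters. Differential inequalities are understood for almost every $t$. A set is \emph{null} if it has Lebesgue measure zero.

Agent $k$ senses agent $j$ at time $t$ if the weight $a_{kj}(t)\ge0$ is positive. The Laplacian is given by $(\mathcal{L}(t)\pmb{e})_k=\sum_ja_{kj}(t)(e_k-e_j)$.

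\begin{assumption}\label{ass_graph}
The weights are bounded, piecewise continuous functions of time alone. They are weight-balanced, that is, $\sum_ja_{kj}(t)=\sum_ja_{jk}(t)$ for all $k$ and $t$. There are $T_0,a_0>0$ such that, for every $t\geq0$, the pairs $\{j,k\}$ with $\int_t^{t+T_0}(a_{kj}+a_{jk})\,ds\ge a_0$ form a connected graph.
\end{assumption}

Neither the bound on the weights nor $T_0$ nor $a_0$ is known to the agents.

\subsection{A Review of the M\"obius Phase Shift}
For $\varrho\in(0,1)$, the M\"obius transformation $f_\varrho(z)=(z-\varrho)/(1-\varrho z)$ preserves the unit circle. It turns a velocity vector at $\e^{is}$ through the angle
\begin{equation}\label{chi}
\chi_\varrho(s)=\arg f_\varrho'(\e^{is})=2\sum_{m\ge1}\frac{\varrho^m}{m}\sin ms,
\end{equation}
which is called the M\"obius phase shift in \cite{singh2025}. It scales the speed by the Poisson kernel
\begin{equation}\label{poisson}
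|f_\varrho'(\e^{is})|=1+2\sum_{m\ge1}\varrho^m\cos ms=1+\chi_\varrho'(s).
\end{equation}
Both formulas follow from $f_\varrho'(z)=(1-\varrho^2)/(1-\varrho z)^2$. In this paper $\varrho$ is a free design parameter, unrelated to the fence.

\section{System Description, Phase Coordination and Problem Formulation}

\subsection{Agent Model}
There are $N\ge2$ agents, modeled as in \cite{singh2025} by
\begin{equation}\label{model}
\dot r_k=v_k\e^{i\theta_k},\quad \dot v_k=u_k,\quad \dot\theta_k=\omega_k,
\end{equation}
with position $r_k\in\mathbb{C}$, speed $v_k>0$, heading $\theta_k$ and inputs $u_k,\omega_k\in\mathbb{R}$. Since
\begin{equation}\label{acc}
\ddot r_k=(u_k+iv_k\omega_k)\e^{i\theta_k},
\end{equation}
choosing the inputs is equivalent to choosing $\ddot r_k$.

The permitted region is an open set $\mathcal{Z}\subset\mathbb{C}$. The orbit $\mathcal{C}$ is the image of a smooth embedding $c:\mathbb{S}^1\to\mathcal{Z}$. The nominal motions are $r(t)=c(t+\psi)$ with $\psi$ constant, the unit of time being chosen so that a lap takes $2\pi$.

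\begin{definition}
A chart is a smooth diffeomorphism $\Phi$ from $\mathbb{R}\times\mathbb{S}^1$ onto an open set $\mathcal{A}\subset\mathcal{Z}$ such that $\Phi(0,\psi)=c(\psi)$. We write $r_k=\Phi(y_k,\psi_k)$ and call $\psi_k$ the phase of agent $k$.
\end{definition}

A chart always exists, by the tubular neighborhood theorem. If $\mathcal{Z}$ is a simply connected domain, it is diffeomorphic to the plane, and the smooth Schoenflies theorem extends $\e^{i\psi}\mapsto c(\psi)$ to a diffeomorphism $\mathbb{C}\to\mathcal{Z}$. Evaluating it at $\e^{y+i\psi}$ gives a chart for which $\mathcal{A}$ is $\mathcal{Z}$ minus one point.

\subsection{Characterization of Phase Coordinated Motion}

\begin{definition}\label{def_pattern}
An arrangement $\pmb{\psi}^*\in\mathbb{R}^N$ is \emph{splay} if the numbers $\e^{i\psi_k^*}$ are, in some order, the $N$ roots of unity multiplied by a common factor. It is \emph{synchronized} if these numbers coincide. A solution of \eqref{model} \emph{converges to the pattern} $\pmb{\psi}^*$ if it exists for all $t\ge0$ and, for all $j,k$,
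\[
(y_k,\dot y_k,\dot\psi_k)\to(0,0,1),\quad \psi_j-\psi_k\to\psi_j^*-\psi_k^* \ \text{ in } \mathbb{S}^1.
\]
\end{definition}

In a splay formation, each point of $\mathcal{C}$ is visited at intervals of $2\pi/N$. If $c$ has constant speed, the agents are also evenly spaced in arc length.

\begin{example}\label{ex_circles}
Let $\mathcal{C}$ be the unit circle and $\mathcal{Z}=\{|z-\lambda|<\mu\}$, with $\lambda\ne0$ real and $\mu>1+|\lambda|$. By \cite[Lemma~1]{singh2025}, there is a real $\alpha$ with $0<|\alpha|<1$ such that $f(z)=\alpha(z+\alpha)/(1+\alpha z)$ maps $\mathcal{C}$ onto the circle of radius $|\alpha|$ about the origin, and $\mathcal{Z}$ onto a concentric disc of radius $\Lambda|\alpha|$ with $\Lambda>1$. Put $R(y)=\Lambda\e^y/(\Lambda-1+\e^y)$. Then
\[
\Phi_1=f^{-1}\big(R(y)|\alpha|\e^{i\psi}\big),\qquad \Phi_2=f^{-1}\big(R(y)f(\e^{i\psi})\big)
\]
are charts, for two parametrizations of $\mathcal{C}$, with $\mathcal{A}=\mathcal{Z}\setminus\{-\alpha\}$. A splay formation for $\Phi_1$ is M\"obius phase-shift-coupled balanced in the sense of \cite{singh2025}. A splay formation for $\Phi_2$ is a rotating regular polygon, whose physical velocities sum to zero.
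\end{example}

\subsection{Problem Description}

\begin{problem}\label{prob}
Given a chart, find one static feedback law that uses only an agent's own position and velocity, those of its current neighbors, and the corresponding weights. It must not depend on labels, on $N$ or on the rest of the graph. For every $N\geq 2$ and every graph satisfying Assumption~\ref{ass_graph}, agents that start in $\mathcal{A}$ must stay in $\mathcal{A}$, and almost every such solution must converge to a splay pattern.
\end{problem}

\section{Model Equivalence in Transformed Coordinates}

The design data are an integer $n\ge11$ and two real-analytic $2\pi$-periodic functions $g$ and $h$. The function $g$ is even with zero mean, $h$ is odd, and
\begin{equation}\label{gain}
\tfrac{n+2}{6}\max|h|+\max|h'|\le\tfrac12 .
\end{equation}
Define $b:\mathbb{C}\to\mathbb{C}$ and $d:\mathbb{C}\to\mathbb{R}$ by setting, for $\eps\ge0$,
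\begin{align}
\label{b_def} b(\eps^6\e^{ix})&=-i\eps^n\big(1+\eps^2g(x)\big)-\eps^{n+5},\\
\label{d_def} d(\eps^6\e^{ix})&=\frac{\eps^{n+2}}{1+\eps^{n+2}}\,h(x).
\end{align}
Both are smooth away from $0$. Near $0$, their derivatives of order $j$ are $O(|z|^{n/6-j})$ and $O(|z|^{(n+2)/6-j})$, respectively. Hence $b\in C^q$ and $d\in C^{q+1}$ whenever $n\ge6q+5$, and in particular for $q=1$. Differentiation in polar coordinates and \eqref{gain} give
\begin{equation}\label{d_bounds}
|d|\le\tfrac14,\qquad|\nabla d|\le\tfrac12 ,
\end{equation}
where the gradient is regarded as a complex number.

We define the velocity error $w_k\in\mathbb{C}$ and the corrected phase $\phi_k$ by
\begin{equation}\label{coords}
\begin{gathered}
\phi_k=\psi_k+\Re w_k,\qquad z_k=\bar w_k\e^{i\phi_k},\\
\dot y_k=-y_k+\Re w_k,\qquad \dot\psi_k=1+\Im w_k+d(z_k).
\end{gathered}
\end{equation}

\begin{lem}\label{lem_equiv}
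Let $n\ge6q+5$. The relations \eqref{coords} define a $C^{q+1}$ diffeomorphism $(y_k,\psi_k,\dot y_k,\dot\psi_k)\mapsto(y_k,\phi_k,w_k)$ onto $\mathbb{R}\times\mathbb{S}^1\times\mathbb{C}$. For any input $J_k\in\mathbb{C}$, the equations
\begin{equation}\label{accel}
\begin{aligned}
\ddot y_k&=-\dot y_k+\Re(iw_k+J_k),\\
\ddot\psi_k&=\Im(iw_k+J_k)\\
&\quad+\big\langle\nabla d(z_k),\,\bar J_k\e^{i\phi_k}+i(\Re J_k+d(z_k))z_k\big\rangle
\end{aligned}
\end{equation}
are equivalent to
\begin{equation}\label{tmodel}
\begin{gathered}
\dot w_k=iw_k+J_k,\qquad \dot\phi_k=1+\Re J_k+d(z_k),\\
\dot y_k=-y_k+\Re w_k .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
The state determines $\Re w_k=\dot y_k+y_k$, and then $\phi_k$. By \eqref{d_bounds}, the right side of the last relation in \eqref{coords} has slope in $[\frac12,\frac32]$ as a function of $\Im w_k$. So $\Im w_k$ exists and is unique, and it is $C^{q+1}$ by the implicit function theorem. The inverse map is explicit in \eqref{coords}.

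Along \eqref{tmodel}, we have $\frac{d}{dt}(\phi_k-\Re w_k)=1+\Im w_k+d(z_k)$, in agreement with \eqref{coords}. Also $\dot z_k=\bar J_k\e^{i\phi_k}+i(\Re J_k+d(z_k))z_k$. Differentiating the second line of \eqref{coords} now gives \eqref{accel}.
\end{proof}

Thus $w_k$ is a function of the physical state of agent $k$. Any agent that senses $r_k$ and $\dot r_k$ can evaluate it, by solving a scalar contraction equation.

\section{Control Design in Transformed Coordinates}

\subsection{Potential Functions}
The pair $(g,h)$ determines the odd real-analytic coupling
\begin{equation}\label{Gamma}
\Gamma(x)=-\frac1{2\pi}\int_0^{2\pi}h(x+s)g(s)\,ds .
\end{equation}
Let $K$ be a primitive of $-\Gamma$, which is even and periodic. The associated all-to-all potential on $\mathbb{R}^N$ is $\mathcal{U}(\pmb{x})=\frac1{2N}\sum_{j,k}K(x_k-x_j)$. It is invariant under translation along $\pmb{1}$, and
\begin{align}
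\label{grad}\partial_k\mathcal{U}&=-\frac1N\sum_j\Gamma(x_k-x_j),\\
\label{hess}\langle\pmb{e},\nabla^2\mathcal{U}\,\pmb{e}\rangle&=-\frac1{2N}\sum_{j,k}\Gamma'(x_k-x_j)|e_k-e_j|^2 .
\end{align}
A \emph{second-order critical point} is one at which $\nabla\mathcal{U}=0$ and $\nabla^2\mathcal{U}$ is positive semidefinite. It is \emph{nondegenerate} if the Hessian is positive definite on $\pmb{1}^\perp$.

\subsubsection{Even spacing}
We take for $g$ and $h$ the speed distortion and the phase shift of $f_\varrho$:
\begin{equation}\label{splay_choice}
g=\chi_\varrho',\qquad h=-\kappa\chi_\varrho ,
\end{equation}
with $\kappa>0$ small enough for \eqref{gain}. One admissible choice is $n=11$, $\varrho=1/2$, $\kappa=1/10$, since $\max|\chi_{1/2}|=\pi/3$ and $\max|\chi_{1/2}'|=2$. By \eqref{chi} and \eqref{poisson}, the choice \eqref{splay_choice} gives $\Gamma=\kappa\chi_{\varrho^2}$.

\begin{thm}\label{thm_landscape}
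Let $\Gamma=\kappa\chi_{\varrho^2}$ with $\kappa>0$ and $0<\varrho<1$. For every $N\ge2$, the second-order critical points of $\mathcal{U}$ are exactly the splay arrangements, and they are nondegenerate.
\end{thm}

\begin{proof}
Fix $\pmb{x}\in\mathbb{R}^N$. Put $\xi_k=\e^{ix_k}$, $p_m=\sum_k\xi_k^m$ and
\[
E(s)=\sum_j\chi_{\varrho^2}(s-x_j)=2\sum_{m\ge1}\frac{\varrho^{2m}}m\,\Im(\bar p_m\e^{ims}).
\]
Consider
\begin{equation}\label{I_def}
I=\sum_{k<l}\big(E(x_k)-E(x_l)\big)\cot\frac{x_k-x_l}2 ,
\end{equation}
where a term with $\xi_k=\xi_l$ is given its limiting value $2E'(x_k)$. We first show that $I\ge0$, with equality only if $\pmb{x}$ is splay.

\emph{Step 1: An area integral.} Since $\cot\frac{x_k-x_l}2=i\frac{\xi_k+\xi_l}{\xi_k-\xi_l}$,
\[
(\xi_k^m-\xi_l^m)\cot\frac{x_k-x_l}2=i\Big(\xi_k^m+\xi_l^m+2\sum_{j=1}^{m-1}\xi_k^j\xi_l^{m-j}\Big),
\]
and the right side also gives the limiting value when $\xi_k=\xi_l$. Its sum over $k<l$ is $is_m$, where
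\[
s_m=(N-m)p_m+\sum_{j=1}^{m-1}p_jp_{m-j}.
\]
Therefore $I=2\sum_{m\ge1}(\varrho^{2m}/m)\,\Re(\bar p_ms_m)$.

Let $P(\zeta)=\prod_k(1-\xi_k\zeta)$, which has no zero in the open unit disc. There, $S=-\zeta P'/P$ equals $\sum_{m\geq1}p_m\zeta^m$, and
\[
\sum_{m\ge1}s_m\zeta^m=NS-\zeta S'+S^2=S\Big(N-1-\frac{\zeta P''}{P'}\Big).
\]
Let $D=\{|\zeta|<\varrho\}$. The monomials $\zeta^{m-1}$ are orthogonal on $D$ for the area measure $dA$, with squared norms $\pi\varrho^{2m}/m$. Hence
\begin{equation}\label{I_area}
I=\frac2\pi\int_D\frac{|P'|^2}{|P|^2}\,\Re\Big(N-1-\frac{\zeta P''}{P'}\Big)\,dA(\zeta).
\end{equation}
The integrand is bounded.

\emph{Step 2: Positivity.} Suppose $v\in\mathbb{C}$ is not a critical value of $P$, and let $\zeta_1,\dots,\zeta_N$ be the distinct roots of $P-v$. Then $P''(\zeta_j)/P'(\zeta_j)=\sum_{l\ne j}2/(\zeta_j-\zeta_l)$. So the real part in \eqref{I_area}, evaluated at $\zeta_j$, equals
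\[
\sum_{l\ne j}\Re\frac{\zeta_l+\zeta_j}{\zeta_l-\zeta_j}=\sum_{l\ne j}\frac{|\zeta_l|^2-|\zeta_j|^2}{|\zeta_l-\zeta_j|^2}.
\]
Substitute $v=P(\zeta)$ in \eqref{I_area}, summing over the preimages in $D$. The Jacobian is $|P'|^2$. Pairs with both roots in $D$ cancel by antisymmetry, which leaves
\begin{equation}\label{I_pos}
I=\frac2\pi\int_{P(D)}\ \sum_{\zeta_j\in D}\ \sum_{\zeta_l\notin D}\frac{|\zeta_l|^2-|\zeta_j|^2}{|\zeta_l-\zeta_j|^2}\,\frac{dA(v)}{|v|^2}.
\end{equation}
Every term of the double sum is positive, so $I\ge0$.

\emph{Step 3: Equality.} Suppose $I=0$, and let $D'=\{|\zeta|>\varrho\}$. The sets $P(D)$ and $P(D')$ are open. By \eqref{I_pos} their intersection is null, and hence empty. If $|\zeta_0|=\varrho$, then $P(\zeta_0)$ lies in the closure of both sets, so it belongs to neither. Thus all roots of $P-P(\zeta_0)$ have modulus $\varrho$.

Write $P=1+\sum_{m=1}^Nc_m\zeta^m$, where $|c_N|=1$. Taking the product of the roots gives $|P(\zeta_0)-1|=\varrho^N$ whenever $|\zeta_0|=\varrho$. By Parseval's identity, $\sum_{m=1}^N|c_m|^2\varrho^{2m}=\varrho^{2N}$. It follows that $P=1+c_N\zeta^N$, so $\pmb{x}$ is splay.

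\emph{Step 4: Critical points.} Let $\pmb{x}$ be a second-order critical point. By \eqref{grad}, $E(x_k)=0$ for all $k$, so only pairs with $\xi_k=\xi_l$ contribute to \eqref{I_def}. For such a pair, take $e_k=1$, $e_l=-1$ and all other entries zero in \eqref{hess}. The result is $-(2\kappa/N)E'(x_k)$, so $E'(x_k)\le0$. Hence $I\le0$, and $\pmb{x}$ is splay by Steps 2 and 3.

Conversely, the arrangement $x_k=2\pi k/N$ is critical because $\Gamma$ is odd. Its Hessian is circulant. Since $\chi_{\varrho^2}'(s)=\sum_{m\ne0}\varrho^{2|m|}\e^{ims}$, the eigenvalue of the Fourier mode $l\in\{1,\dots,N-1\}$ is
\begin{multline}\label{eigs}
-\frac\kappa N\sum_{j=1}^N\chi_{\varrho^2}'\Big(\frac{2\pi j}N\Big)\Big(1-\cos\frac{2\pi jl}N\Big)\\
=\kappa\,\frac{\varrho^{2l}+\varrho^{2(N-l)}-2\varrho^{2N}}{1-\varrho^{2N}}>0 .
\end{multline}
All other splay arrangements are obtained from this one by symmetries of $\mathcal{U}$.
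\end{proof}

\subsubsection{Synchronization}
Take instead
\begin{equation}\label{sync_choice}
g(s)=\cos s,\qquad h(s)=\kappa\sin s,
\end{equation}
with $\kappa>0$ satisfying \eqref{gain}. Then $\Gamma=-(\kappa/2)\sin$ is the Kuramoto coupling. Its only second-order critical points are the synchronized arrangements, as is well known \cite{spl2007}. Indeed, $\partial_k^2\mathcal{U}=\frac{\kappa}{2N}(\langle\xi_k,p_1\rangle-1)\geq0$ forces $\langle\xi_k,p_1\rangle>0$, while $\partial_k\mathcal{U}=0$ makes $\xi_k$ parallel to $p_1$. These points are nondegenerate by \eqref{hess}.

\begin{remark}\label{rem_any}
Every real-analytic odd coupling $\sum_m\gamma_m\sin mx$ arises from \eqref{Gamma}, up to a positive factor $\kappa$. Its coefficients decay geometrically, so $h=-\kappa\sum_m\gamma_m\varrho^{-m}\sin ms$ is real-analytic for $\varrho$ close to $1$. It suffices to pair this $h$ with $g=\chi_\varrho'$.
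\end{remark}

\subsection{Controller Design}
The control law in the transformed coordinates is
\begin{equation}\label{law}
J_k=\sum_ja_{kj}(t)(w_j-w_k)+b(z_k)\,w_k .
\end{equation}

\begin{thm}\label{thm_emulation}
Let $n,g,h$ be as in Section~IV. For every $N\ge2$ and every graph satisfying Assumption~\ref{ass_graph}, the closed loop \eqref{tmodel}, \eqref{law} has the following properties.
\begin{itemize}[leftmargin=*]
\item[(a)] Every solution exists for all $t\ge0$. The quantity $\max_k|w_k|$ is nonincreasing, and $w_k\to0$ and $y_k\to0$ for all $k$.
\item[(b)] For almost every initial state, $|w_k|+|y_k|=O(t^{-6/(n+5)})$, and there is a second-order critical point $\pmb{Y}^*$ of $\mathcal{U}$ such that $\phi_j-\phi_k\to Y_j^*-Y_k^*$ for all $j,k$. If $\pmb{Y}^*$ is nondegenerate, the error in this limit is $O(t^{-2/(n+5)})$.
\end{itemize}
\end{thm}

\begin{proof}
(a) At an index $k$ for which $|w_k|$ is largest, $\langle w_k,w_j-w_k\rangle\le0$ for all $j$. Hence, by \eqref{b_def},
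\[
\tfrac12\tfrac{d}{dt}|w_k|^2\le-|w_k|^{2+(n+5)/6}.
\]
So $\max_k|w_k|$ decreases to zero. The remaining claims follow from \eqref{tmodel}.

(b) The equations for $(\pmb{\phi},\pmb{w})$ do not involve the $y_k$, so we study them alone, on $\mathbb{R}^N\times\mathbb{C}^N$. The solution map from time $0$ to time $T$ is a $C^1$ diffeomorphism onto its image. A null set of states at time $T$ therefore comes from a null set of initial states. We use the norms $\|\cdot\|_t$ and the rate $\lambda_0$ of Lemma~\ref{lem_norm} in the Appendix. The symbol $\delta$ denotes the difference between two solutions.

\smallskip
\emph{Step 1: The velocity errors align.} Write $\pmb{w}=w_0\pmb{1}+\tilde{\pmb{w}}$ with $\tilde{\pmb{w}}\in\mathbb{H}$, and put $b_k=b(z_k)$. By weight balance, the Laplacian term does not affect $w_0$. Since $b_k\to0$, for all large $t$ we have
\begin{align*}
\tfrac{d}{dt}\|\tilde{\pmb{w}}\|_t&\le-\lambda_0\|\tilde{\pmb{w}}\|_t+\tfrac{\lambda_0}8\big(|w_0|+\|\tilde{\pmb{w}}\|_t\big),\\
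\tfrac{d}{dt}|w_0|&\ge-\tfrac{\lambda_0}8\big(|w_0|+\|\tilde{\pmb{w}}\|_t\big).
\end{align*}
Thus $B=|w_0|-\|\tilde{\pmb{w}}\|_t$ satisfies $\dot B\ge-\lambda_0B/4$. If $B$ is positive at some such time, it remains positive, and we call the solution \emph{regular}. Otherwise $B\le0$ for all large $t$, and the first inequality gives $|\pmb{w}|=O(\e^{-3\lambda_0t/4})$.

We claim that almost every solution is regular. Let $\Sigma_T$ be the set of states at time $T$ whose solutions satisfy $|\pmb{w}(t)|\le\e^{-\lambda_0t/2}$ for all $t\ge T$. Every non-regular solution passes through $\Sigma_T$ for all large integers $T$. For $|w_k|\le1$, the terms $b(z_k)w_k$ and $d(z_k)$ have first derivatives of size $O(|w_k|)$ in $(\phi_k,w_k)$. For two solutions through $\Sigma_T$, put
\[
\Delta=|\delta w_0|+|\delta\pmb{\phi}|+C_1\|\delta\tilde{\pmb{w}}\|_t .
\]
Choose $C_1$ so large that the decay of the last term absorbs the term $\Re(\mathcal{L}\,\delta\tilde{\pmb{w}})$ in $\delta\dot{\pmb{\phi}}$. Then both $\dot\Delta$ and $\big|\frac{d}{dt}|\delta w_0|\big|$ are at most $C\e^{-\lambda_0t/2}\Delta$. For large $T$ this gives $\Delta(t)\le2\Delta(T)$ for $t\geq T$. Since $\delta w_0\to0$, it also gives $|\delta w_0(T)|\le\Delta(T)/2$. Hence, on $\Sigma_T$, $w_0$ is a Lipschitz function of $(\pmb{\phi},\tilde{\pmb{w}})$. So $\Sigma_T$ is null, which proves the claim.

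For a regular solution and large $t$, write
\[
w_0=\eps^6\e^{i\beta},\qquad w_k=w_0(1+e_k),\qquad \pmb{e}=\eps^n\pmb{\eta},
\]
with $\eps>0$ and $\pmb{e},\pmb{\eta}\in\mathbb{H}$. With $b_\av=\frac1N\sum_kb_k(1+e_k)$, we obtain
\begin{equation}\label{exact}
\begin{aligned}
\dot w_0&=(i+b_\av)w_0,\\
\dot e_k&=-(\mathcal{L}\pmb{e})_k+(b_k-b_\av)(1+e_k).
\end{aligned}
\end{equation}
Regularity means that $\|\pmb{e}\|_t<1$. So $b_k$, $b_\av$ and $\dot\eps/\eps$ are $O(\eps^n)$, and $\frac{d}{dt}\|\pmb{\eta}\|_t\le-\frac{\lambda_0}2\|\pmb{\eta}\|_t+C$ for large $t$. Thus $\pmb{\eta}$ is bounded.

\smallskip
\emph{Step 2: A normal form.} Put
\[
\ell=\ln\eps,\qquad x_0=t-\beta,\qquad x_k=\phi_k-\beta\quad(1\le k\le N),
\]
and in this step let $\pmb{x}=(x_0,\dots,x_N)\in\mathbb{R}^{N+1}$. At each time, $(\pmb{\phi},\pmb{w})$ is a smooth function of the $3N$ real coordinates $(\ell,\pmb{x},\pmb{\eta})$. We work in a region where $\pmb{\eta}$ ranges over a fixed ball and $\eps$ is sufficiently small. The symbol $\Ord(\eps^p)$ denotes a function of $t$ and the coordinates that is bounded by $C\eps^p$ \emph{together with its first derivatives in the coordinates}, uniformly in $t$.

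Since $z_k=\eps^6\e^{ix_k}(1+\eps^n\bar\eta_k)$, formulas \eqref{b_def} and \eqref{d_def} give
\begin{align*}
b_k&=-i\eps^n\big(1+\eps^2g(x_k)\big)-\eps^{n+5}+\Ord(\eps^{2n}),\\
d(z_k)&=\eps^{n+2}h(x_k)+\Ord(\eps^{2n}).
\end{align*}
The first formula also holds for $b_\av$, with $g(x_k)$ replaced by $g_\av=\frac1N\sum_{j=1}^Ng(x_j)$. Moreover,
\[
J_k=\eps^6\e^{i(t-x_0)}\big[b_k(1+e_k)-\eps^n(\mathcal{L}\pmb{\eta})_k\big]=\Ord(\eps^{n+6}).
\]
Substituting into \eqref{exact} and \eqref{tmodel}, we find
\begin{align}
\label{nf_l}\dot\ell&=-\tfrac16\eps^{n+5}+\Ord(\eps^{2n}),\\
\label{nf_eta}\dot{\pmb{\eta}}&=-\mathcal{L}(t)\pmb{\eta}+\Ord(\eps^2),\\
\label{nf_x}\dot{\pmb{x}}&=\eps^n\big(\pmb{1}+\eps^2F(\pmb{x})\big)+\Ord(\eps^{n+6}),
\end{align}
where $F_0=g_\av$ and $F_k=g_\av+h(x_k)$ for $k\ge1$.

We average \eqref{nf_x} to second order. Let $G$ and $H$ be periodic primitives of $g$ and $h$. Set $W_0=\frac1N\sum_{j=1}^NG(x_j)$ and $W_k=W_0+H(x_k)$, so that the Jacobian $W'$ satisfies $W'\pmb{1}=F$. Define the smooth periodic maps
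\begin{align*}
M(\pmb{x})&=\frac1{2\pi}\int_0^{2\pi}(W'F)(\pmb{x}+s\pmb{1})\,ds,\\
V(\pmb{x})&=\frac1{2\pi}\int_0^{2\pi}s\,(W'F)(\pmb{x}+s\pmb{1})\,ds .
\end{align*}
Integration by parts gives $V'\pmb{1}=W'F-M$. For small $\eps$, the map
\[
\pmb{X}=\pmb{x}-\eps^2W(\pmb{x})+\eps^4V(\pmb{x})
\]
is a near-identity diffeomorphism of $\mathbb{R}^{N+1}$. Using $\pmb{X}$ in place of $\pmb{x}$ does not change the meaning of $\Ord(\eps^p)$. When $\pmb{X}$ is differentiated, the terms of order $\eps^{n+2}$ cancel, and the terms containing $\dot\eps$ are $\Ord(\eps^{n+7})$. Since $M(\pmb{x})=M(\pmb{X})+\Ord(\eps^2)$,
\[
\dot{\pmb{X}}=\eps^n\pmb{1}-\eps^{n+4}M(\pmb{X})+\Ord(\eps^{n+6}).
\]

For $k\ge1$ we have $(W'F)_k=(W'F)_0+h(x_k)^2+h(x_k)g_\av$. By \eqref{Gamma} and \eqref{grad},
\[
M_k=M_0+\frac1{2\pi}\int_0^{2\pi}h^2\,ds+\partial_k\mathcal{U}(x_1,\dots,x_N).
\]
Let $X_\av=\frac1N\sum_{k=1}^NX_k$, $\Theta=(X_0,X_\av)$, and $Y_k=X_k-X_\av$ for $1\le k\le N$, so that $\pmb{Y}\in\pmb{1}^\perp\subset\mathbb{R}^N$. The map $M$ does not depend on $X_0$ and is invariant under translation along $\pmb{1}$. It is therefore a function of $\pmb{Y}$ alone. Since $\sum_k\partial_k\mathcal{U}=0$,
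\begin{align}
\label{nf_Y}\dot{\pmb{Y}}&=-\eps^{n+4}\nabla\mathcal{U}(\pmb{Y})+\Ord(\eps^{n+6}),\\
\label{nf_Th}\dot\Theta&=\eps^n(1,1)+\eps^{n+4}\hat M(\pmb{Y})+\Ord(\eps^{n+6}),
\end{align}
where $\hat M$ and its derivative are bounded. Finally,
\begin{equation}\label{phase_Y}
\phi_j-\phi_k=Y_j-Y_k+\Ord(\eps^2).
\end{equation}

\smallskip
\emph{Step 3: Regular solutions converge.} Along a regular solution $\eps\to0$, so \eqref{nf_eta} and Lemma~\ref{lem_norm} give $\pmb{\eta}\to0$. By \eqref{nf_l}, $\frac{d}{dt}\eps^{-(n+5)}\to(n+5)/6$. Therefore
\begin{equation}\label{sigma}
\frac{\eps(t)}{\sigma(t)}\to1,\qquad \sigma(t)=\Big(\frac{n+5}{6}\,t\Big)^{-1/(n+5)}.
\end{equation}
This gives the stated rate for $w_k$, and then for $y_k$ by \eqref{tmodel}.

Introduce the slow time $\tau$ by $\dot\tau=\eps^{n+4}$. By \eqref{nf_l}, $d(1/\eps)/d\tau\to1/6$. So $\tau\to\infty$ and $\eps\tau\to6$, and \eqref{nf_Y} becomes
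\[
d\pmb{Y}/d\tau=-\nabla\mathcal{U}(\pmb{Y})+O(\tau^{-2}).
\]
By Lemma~\ref{lem_loj} in the Appendix, $\pmb{Y}$ converges to a critical point $\pmb{Y}^*$. If the Hessian there is positive definite on $\pmb{1}^\perp$, then for some $\nu_0>0$ and all large $\tau$,
\[
\tfrac{d}{d\tau}|\pmb{Y}-\pmb{Y}^*|\le-\nu_0|\pmb{Y}-\pmb{Y}^*|+C\tau^{-2}.
\]
In that case $|\pmb{Y}-\pmb{Y}^*|=O(\tau^{-2})=O(\sigma^2)$. In view of \eqref{phase_Y}, it remains only to show that $\pmb{Y}^*$ is a second-order critical point for almost every solution.

\smallskip
\emph{Step 4: Saddles attract a null set.} Call a critical point in $\pmb{1}^\perp$ a saddle if its Hessian has a negative eigenvalue. Saddles need not be isolated. Fix one, and let $A$ be minus its Hessian, restricted to $\pmb{1}^\perp$. Let $\nu$ be the smallest positive eigenvalue of $A$, and $\Pi$ the orthogonal projection onto the sum of the eigenspaces with positive eigenvalues. Choose a bounded open ball $\mathcal{B}\subset\pmb{1}^\perp$ about the saddle on which $\nabla^2\mathcal{U}+A$ has operator norm at most $\nu/10$.

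Let $\Sigma_T'$ be the set of points $(\ell,\Theta,\pmb{Y},\pmb{\eta})$ at time $T$ whose solutions satisfy
\[
\pmb{Y}\in\mathcal{B},\quad|\pmb{\eta}|\le1,\quad\sigma/2\le\eps\le2\sigma\qquad\text{for all }t\ge T.
\]
Countably many such balls cover all saddles. By Step~3, it therefore suffices to prove that $\Sigma_T'$ is null for all large $T$.

For two solutions through $\Sigma_T'$, define
\begin{gather*}
\Delta_+=|\Pi\,\delta\pmb{Y}|,\qquad \Delta_-=\|\delta\pmb{\eta}\|_t,\\
\Delta_0=|\delta\pmb{Y}-\Pi\,\delta\pmb{Y}|+\sigma|\delta\Theta|+\sigma^{-4}|\delta\ell| .
\end{gather*}
Suppose that $\Delta_+\ge\max\{\Delta_0,\Delta_-\}$ at some $t\ge T$. Then
\begin{gather*}
|\delta\pmb{Y}|\le2\Delta_+,\qquad|\delta\Theta|\le\sigma^{-1}\Delta_+,\\
|\delta\ell|\le\sigma^4\Delta_+,\qquad|\delta\pmb{\eta}|\le C\Delta_+ .
\end{gather*}
The constraints that define $\Sigma_T'$ are convex in the coordinates at each time. By the mean value theorem, $|\delta(\eps^p)|\le C\sigma^{p+4}\Delta_+$, and the difference of any $\Ord(\eps^p)$ term is at most $C\sigma^{p-1}\Delta_+$. Let $\eps$ now refer to the first solution. Equations \eqref{nf_l}, \eqref{nf_eta}, \eqref{nf_Y} and \eqref{nf_Th} give
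\begin{align*}
|\delta\dot{\pmb{Y}}-\eps^{n+4}A\,\delta\pmb{Y}|&\le\big(\tfrac\nu5\eps^{n+4}+C\sigma^{n+5}\big)\Delta_+,\\
\sigma|\delta\dot\Theta|+\sigma^{-4}|\delta\dot\ell|&\le C\big(\sigma^{n+5}+\sigma^{2n-5}\big)\Delta_+,\\
\dot\Delta_-&\le-\lambda_0\Delta_-+C\sigma\Delta_+ .
\end{align*}
Here $2n-5\ge n+5$, and $|\dot\sigma|/\sigma=\sigma^{n+5}/6$. The constants depend neither on $T$ nor on the two solutions. So, for $T$ large,
\begin{equation}\label{cone}
\begin{gathered}
\dot\Delta_+\ge\tfrac23\nu\eps^{n+4}\Delta_+,\qquad \dot\Delta_0\le\tfrac13\nu\eps^{n+4}\Delta_+,\\
\dot\Delta_-\le-\lambda_0\big(\Delta_--\tfrac12\Delta_+\big).
\end{gathered}
\end{equation}

Assume now that $\Delta_+>\max\{\Delta_0,\Delta_-\}$ at time $T$. While this inequality holds, \eqref{cone} shows that $\Delta_+$ and $\Delta_+-\Delta_0$ increase, and that $\Delta_+-\Delta_-$ increases whenever $\Delta_-\ge\Delta_+/2$. The inequality therefore holds for all $t\ge T$. Since $\int^\infty\eps^{n+4}dt=\infty$, it follows that $\Delta_+\to\infty$. This is impossible, because both solutions keep $\pmb{Y}$ in $\mathcal{B}$.

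Hence any two points of $\Sigma_T'$ satisfy $\Delta_+\le\max\{\Delta_0,\Delta_-\}$. On $\Sigma_T'$, the component $\Pi\pmb{Y}$ is thus a Lipschitz function of the remaining coordinates. As $\Pi\ne0$, the set $\Sigma_T'$ is null.
\end{proof}

\section{Control Laws in Original Plane and Performance Limits}

\subsection{Control Laws in Original Plane}
Agent $k$ evaluates $w_k$ and the $w_j$ of its neighbors from \eqref{coords}, then $J_k$ from \eqref{law}, and then $\ddot y_k,\ddot\psi_k$ from \eqref{accel}. With the derivatives of $\Phi$ taken at $(y_k,\psi_k)$, it forms
\[
\mathsf{a}_k=\Phi_y\ddot y_k+\Phi_\psi\ddot\psi_k+\Phi_{yy}\dot y_k^2+2\Phi_{y\psi}\dot y_k\dot\psi_k+\Phi_{\psi\psi}\dot\psi_k^2
\]
and applies
\begin{equation}\label{inputs}
u_k=\langle\e^{i\theta_k},\mathsf{a}_k\rangle,\qquad\omega_k=\langle i\e^{i\theta_k},\mathsf{a}_k\rangle/v_k .
\end{equation}
This law is static, is the same for all agents, and does not involve $N$. By Lemma~\ref{lem_equiv}, it is $C^q$ on the states with positions in $\mathcal{A}$ and positive speeds whenever $n\ge6q+5$.

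\begin{thm}\label{thm_main}
Fix a chart, an integer $n\ge11$ and the functions \eqref{splay_choice}, subject to \eqref{gain}. For every $N\ge2$ and every graph satisfying Assumption~\ref{ass_graph}, the solutions of \eqref{model}, \eqref{inputs} with $r_k(0)\in\mathcal{A}$ and $v_k(0)>0$ have the following properties.
\begin{itemize}[leftmargin=*]
\item[(a)] Along every solution, the positions stay in a compact subset of $\mathcal{A}\subset\mathcal{Z}$. A solution can cease to exist only if a speed tends to zero. This does not happen if $|w_k(0)|\le1/2$ for all $k$.
\item[(b)] Almost every solution exists for all $t\ge0$, has bounded inputs, and converges to a splay pattern $\pmb{\psi}^*$, with
\begin{gather*}
|y_k|+|\dot y_k|+|\dot\psi_k-1|=O\big(t^{-6/(n+5)}\big),\\
\psi_j-\psi_k=\psi_j^*-\psi_k^*+O\big(t^{-2/(n+5)}\big).
\end{gather*}
\item[(c)] Almost every solution satisfies $\inf_{t\ge0}|r_j-r_k|>0$ for all $j\ne k$.
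\end{itemize}
With \eqref{sync_choice} in place of \eqref{splay_choice}, (a) holds, and (b) holds with a synchronized pattern.
\end{thm}

\begin{proof}
(a) By \eqref{acc} and \eqref{inputs}, $\ddot r_k=\mathsf{a}_k$. So, by Lemma~\ref{lem_equiv}, the solution agrees with a solution of \eqref{tmodel}, \eqref{law} as long as all speeds are positive. By Theorem~\ref{thm_emulation}(a), the latter is global and its $y_k$ are bounded. If $\max_k|w_k(0)|\le1/2$, this bound persists. Then \eqref{d_bounds} and \eqref{coords} give $\dot\psi_k\ge1/4$, so $v_k>0$.

(b), (c) In the $4N$-dimensional state space of \eqref{tmodel}, each of the conditions $\dot r_k=0$ and $r_j=r_k$ defines a $C^1$ submanifold $\mathcal{M}$ of codimension two. The initial states whose solutions meet $\mathcal{M}$ form the image of a relatively open subset of $[0,\infty)\times\mathcal{M}$ under the backward solution map. That map is locally Lipschitz and its domain has dimension $4N-1$, so the image is null. Thus almost every solution has positive speeds and distinct positions for all $t\geq0$.

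Convergence and the rates follow from Theorems~\ref{thm_landscape} and~\ref{thm_emulation}(b), together with \eqref{coords}. Along a convergent solution the state is bounded and $\liminf v_k\ge\min|c'|>0$, so the inputs are bounded. In a splay pattern the agents stay a positive distance apart, because $c$ is an embedding. This gives (c). For \eqref{sync_choice}, Theorem~\ref{thm_landscape} is replaced by the description of the Kuramoto critical points given after \eqref{sync_choice}.
\end{proof}

Theorem~\ref{thm_main} solves Problem~\ref{prob}. For $n=11$, the law is $C^1$, the distance to the orbit is $O(t^{-3/8})$, and the spacing error is $O(t^{-1/8})$. With either chart of Example~\ref{ex_circles}, it gives balancing on every connected undirected graph, from almost every choice of positions in the fence, headings and positive speeds.

\begin{remark}
The exponents do not depend on the network, but the constants depend on the network and on the initial state. They may be very large, since the smallest eigenvalue in \eqref{eigs} decays exponentially with $N$. The exceptional null set depends on the graph signal. Part (c) concerns point agents and gives no prescribed clearance.
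\end{remark}

\subsection{Limits of Size-Independent Laws}
Under \eqref{law}, the set $\pmb{w}=0$ is invariant and the phase differences on it are constant. The splay formation is therefore almost globally attractive without being asymptotically stable. We now show that this feature, and the absence of an exponential rate, cannot be removed by a better $C^1$ design. Write $\mathsf{s}=(r,\dot r)$ for the state of an agent, and $\mathsf{s}^*(\psi)=(c(\psi),c'(\psi))$ for the nominal state.

\begin{thm}\label{thm_limits}
Consider any family of feedback laws in which an agent with exactly one neighbor, of unit weight, applies $\ddot r=\mathcal{K}(\mathsf{s},\mathsf{s}')$. Here $\mathsf{s}'$ is the state of the neighbor, and $\mathcal{K}$ is independent of $N$ and is $C^1$ on pairs of states with distinct positions in $\mathcal{A}$ and positive speeds. Suppose that, for infinitely many $N$, the undirected unit-weight star on $N$ vertices has a solution that converges to a splay pattern. Then the following hold for two agents that sense each other with unit weights.
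\begin{itemize}[leftmargin=*]
\item[(a)] For all $\psi_1\ne\psi_2$ in $\mathbb{S}^1$, the pair $(\mathsf{s}^*(t+\psi_1),\mathsf{s}^*(t+\psi_2))$ is a solution. In particular, the splay formation is not asymptotically stable.
\item[(b)] The initial states whose solutions approach the splay formation exponentially fast form a null set.
\end{itemize}
\end{thm}

\begin{proof}
(a) Take a convergent solution on a star with hub $1$. Given $\psi\in\mathbb{S}^1$, there are times $t_j\to\infty$ at which the hub has phase $\psi$, since $\dot\psi_1\to1$. Uniformly for $t\in[0,1]$, the state of the hub at time $t_j+t$ tends to $\mathsf{s}^*(\psi+t)$. For each $l\in\{1,\dots,N-1\}$, the state of some leaf tends in the same sense to $\mathsf{s}^*(\psi+2\pi l/N+t)$. Passing to the limit in the integral form of that leaf's equation gives
\[
\mathcal{K}\big(\mathsf{s}^*(\psi'),\mathsf{s}^*(\psi)\big)=c''(\psi')
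\]
for $\psi'=\psi+2\pi l/N$. As $N$ runs through an infinite set, these offsets are dense in $\mathbb{S}^1$. By continuity the identity holds for all $\psi'\ne\psi$, which proves (a).

(b) For two agents, the splay formation is a periodic orbit of a $C^1$ autonomous system. Its return map $\mathcal{P}$ on the section where the first phase is zero is a $C^1$ local diffeomorphism. By (a), the corresponding fixed point lies on a curve of fixed points. So the derivative of $\mathcal{P}$ there has the eigenvalue $1$.

Let $\vartheta\in(0,1)$ be rational and different from the moduli of all eigenvalues. By the strong stable manifold theorem \cite[Sec.~5]{hps1977}, there is a local submanifold that contains a tail of every orbit of $\mathcal{P}$ converging to the fixed point at rate $O(\vartheta^j)$. Its dimension is the number of eigenvalues of modulus below $\vartheta$, so it has positive codimension in the section. The set of initial states whose solutions meet it is therefore null. Every exponentially convergent solution meets one of these countably many submanifolds.
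\end{proof}

\section{Conclusion and Future Remarks}
Identical memoryless unicycles that share a frame and sense their neighbors' positions and velocities can space themselves evenly on a closed orbit inside a fence. They can do so over any weight-balanced, uniformly jointly connected graph that varies with time alone, without knowing how many they are. Their vanishing velocity errors carry the information needed to follow an all-to-all gradient flow, and the M\"obius phase shift supplies one coupling that has no spurious local minimum for any $N$. Among $C^1$ static laws, independence of $N$ costs asymptotic stability and exponential convergence, already for two agents.

These results establish what is possible, and we have not evaluated the law numerically or experimentally. We do not claim that the exponent $1/8$ is optimal. The analysis also assumes exact measurements. The best achievable rate, the effect of noise, input saturation, agents of positive size and state-dependent graphs remain open.

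\appendix
\section*{Supporting Results}

The first lemma is a persistent-excitation estimate of the kind found in \cite{anderson1977}. The second is a simple case of convergence results for perturbed analytic gradient flows \cite{huang2001}. Proofs are included for completeness.

\begin{lem}\label{lem_norm}
Under Assumption~\ref{ass_graph}, there are $\lambda_0>0$ and norms $\|\cdot\|_t$ on the complex space $\mathbb{H}$, equivalent to $|\cdot|$ uniformly in $t$, with the following property. Every solution in $\mathbb{H}$ of $\dot{\pmb{e}}=i\omega\pmb{e}-\mathcal{L}(t)\pmb{e}+\pmb{p}(t)$, with $\omega\in\mathbb{R}$, satisfies
\[
\tfrac{d}{dt}\|\pmb{e}\|_t\le-\lambda_0\|\pmb{e}\|_t+C|\pmb{p}| .
\]
\end{lem}

\begin{proof}
By weight balance, $\mathcal{L}$ maps $\mathbb{C}^N$ into $\mathbb{H}$, and $\langle\pmb{e},\mathcal{L}\pmb{e}\rangle=\frac12\sum_{j,k}a_{kj}|e_k-e_j|^2$. The Cauchy--Schwarz inequality then gives $|\mathcal{L}\pmb{e}|^2\le C\langle\pmb{e},\mathcal{L}\pmb{e}\rangle$.

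Let $\dot{\pmb{e}}=-\mathcal{L}\pmb{e}$ in $\mathbb{H}$, and put $Q=\int_t^{t+T_0}\langle\pmb{e},\mathcal{L}\pmb{e}\rangle\,ds$. Then $|\pmb{e}(s)-\pmb{e}(t)|^2\le CQ$ on $[t,t+T_0]$. By joint connectivity,
\[
|\pmb{e}(t)|^2\le C\int_t^{t+T_0}\langle\pmb{e}(t),\mathcal{L}(s)\pmb{e}(t)\rangle\,ds\le CQ .
\]
Since $|\pmb{e}(t+T_0)|^2=|\pmb{e}(t)|^2-2Q$, the transition matrix $\Psi(s,t)$ decays exponentially on $\mathbb{H}$, uniformly in $t$.

Define $\|\pmb{e}\|_t^2=\int_t^\infty|\Psi(s,t)\pmb{e}|^2ds$. Exponential decay and the boundedness of $\mathcal{L}$ give uniform equivalence with $|\cdot|$. Along the forced equation, the term $i\omega\pmb{e}$ does not change this norm, and $\frac{d}{dt}\|\pmb{e}\|_t^2\le-|\pmb{e}|^2+2\|\pmb{e}\|_t\|\pmb{p}\|_t$. The claim follows.
\end{proof}

\begin{lem}\label{lem_loj}
Let $\mathcal{U}:\mathbb{R}^N\to\mathbb{R}$ be real-analytic and $2\pi$-periodic in each variable. If $d\pmb{Y}/d\tau=-\nabla\mathcal{U}(\pmb{Y})+O(\tau^{-2})$ as $\tau\to\infty$, then $\pmb{Y}$ converges to a critical point of $\mathcal{U}$.
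\end{lem}

\begin{proof}
Put $Z=|\nabla\mathcal{U}(\pmb{Y})|+\tau^{-2}$ and $\mathcal{V}=\mathcal{U}(\pmb{Y})+C_1\tau^{-3}$. For $C_1$ large, $d\mathcal{V}/d\tau\le-Z^2/4$. So $\mathcal{V}$ decreases strictly to a finite limit $\mathcal{U}_\infty$, which is also the limit of $\mathcal{U}(\pmb{Y})$.

The {\L}ojasiewicz inequality \cite{lojasiewicz1963} states that, near any point $\pmb{Y}_0$, one has $|\mathcal{U}-\mathcal{U}(\pmb{Y}_0)|^\vartheta\le C|\nabla\mathcal{U}|$ for some $\vartheta\in(0,1)$. By compactness of the torus, there is a single $\vartheta\in[2/3,1)$ such that $|\mathcal{U}-\mathcal{U}_\infty|^\vartheta\le C|\nabla\mathcal{U}|$ wherever $|\mathcal{U}-\mathcal{U}_\infty|$ is small. Hence $(\mathcal{V}-\mathcal{U}_\infty)^\vartheta\le CZ$ for large $\tau$, and
\[
-\tfrac{d}{d\tau}(\mathcal{V}-\mathcal{U}_\infty)^{1-\vartheta}\ge Z/C .
\]
Thus $Z$ is integrable. Since $|d\pmb{Y}/d\tau|\le CZ$, the curve $\pmb{Y}$ converges. Its limit is critical because $|\nabla\mathcal{U}(\pmb{Y})|$ is integrable.
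\end{proof}

\end{document}
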